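# Reversing the Contraction Inequality for Convex Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for data-driven regression depend on the Rademacher complexity of the absolute-loss class. The contraction inequality bounds this quantity by the complexity of the model itself, and it can be loose by a factor that grows with the sample size. This paper shows that for convex models it is never loose by more than a universal factor. For every convex $T\subset\mathbb R^m$ and independent random signs $\sigma_i$,

$$\mathrm E\sup_{t\in T}\sum_i\sigma_i|t_i|\ \ge\ c\,\mathrm E\sup_{t\in T}\sum_i\sigma_it_i .$$

The result holds for every sample and all labels, including labels that the model fits exactly. We also characterize the Lipschitz losses with this property: their oscillation on every interval must be comparable to its length. As a consequence, a constant number of linear programs estimates, within a universal factor, the complexity that has been computed by mixed-integer programming for physically constrained power grid models.

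## I. Introduction

Physical knowledge restricts the parameters of a data-driven model, and Rademacher complexity measures what the restriction is worth. Liu *et al.* [1] developed this idea for steady-state power grid models. They intersect a hypothesis class with physical constraints and a bound on the mean absolute error (MAE). They then evaluate the complexity of the resulting absolute-loss class directly, by mixed-integer linear programming (MILP). The more common approach removes the absolute value with the contraction inequality of Ledoux and Talagrand [2], [3], which here would leave a linear program (LP).

How much can be gained by keeping the absolute value? It identifies up to $2^m$ residual vectors with one another, and for general classes the gain is unbounded. However, the linear regression classes of [1] are convex, as are norm balls, convex hulls and most shape-constrained classes.

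The converses to contraction that we know rely on special labels. If every label lies outside the range of the predictions, the absolute loss is affine and contraction is an equality. This is the mechanism behind the exact relation for binary classification [3] and the lower bounds for online regression in [4]. Lower bounds based on fat-shattering [5], [6] choose both the sample and the labels, and those of [7] choose the target function. These arguments do not treat a prescribed sample whose residuals surround the origin, which is the situation created by a small training error. We are not aware of a dimension-free converse in that setting, even for Gaussian complexity.

We prove such a converse. The proof uses the Bernoulli theorem of Bednorz and Latała [8] and the majorizing measure theorem [9]; see [10], [11] for recent proofs of the former. We borrow Fernique's idea of prescribing the law of the maximizer, and the rate-distortion viewpoint of Liu [12] and Liu and Zadik [10]. Those works describe the complexity of a given set or law. Here the law has to be constructed, because the maximizers of the linear problem may all have the same absolute value. The contributions are as follows:

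1. We reverse the contraction inequality for the absolute loss on all convex sets, with a universal constant and no logarithmic factor.
2. We determine exactly which Lipschitz losses admit such a reversal, and extend it to all sign-symmetric multipliers.
3. We show that the complexity of a convex model determines its uniform generalization gap, up to constants and a sampling term, for each distribution and each target.
4. We give a constant-factor LP estimate of the complexity computed in [1].

Section II states the problem. Section III presents the bound, the idea of its proof and its computational consequence. Section IV applies it to power grid models, and Section V concludes. The full proof is in the appendices.

## II. Preliminaries and Problem Statement

### A. Rademacher Complexity

Throughout, $\sigma$ is uniform on $\{-1,1\}^m$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Absolute values of vectors are taken coordinatewise.

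**Definition 1 (Loss complexity and linear complexity).** For nonempty $T\subset\mathbb R^m$, put $b(T)=\mathrm E\sup_{t\in T}\langle\sigma,t\rangle$. Given samples $x_1,\dots,x_m$, a target $f$ and a class $\mathcal G$, let $T=\{(h(x_i)-f(x_i))_{i\le m}:h\in\mathcal G\}$ and

$$\widehat{\mathfrak R}(\mathcal G)=\frac{b(|T|)}m,\qquad \widehat{\mathfrak R}_{\rm lin}(\mathcal G)=\frac{b(T)}m=\mathrm E\sup_{h\in\mathcal G}\frac1m\sum_i\sigma_ih(x_i).$$

Their expectations over an i.i.d. sample are $\mathfrak R(\mathcal G)$ and $\mathfrak R_{\rm lin}(\mathcal G)$.

We write $L(h)=\mathrm E|h(x)-f(x)|$ for the generalization error and $\hat L(h)$ for its sample average.

### B. Physical Knowledge and Convex Models

Consider a model $h_\alpha=\sum_j\alpha_jg_j$ with fixed features $g_j$. Suppose that physical knowledge confines $\alpha$ to a polyhedron $\mathcal P$. The class evaluated in [1] is then

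$$\mathcal G=\{h_\alpha:\ \alpha\in\mathcal P,\ \hat L(h_\alpha)\le e\},\tag{1}$$

where $e$ is the MAE bound. We assume that it is nonempty. Its residual set is bounded and convex.

### C. Problem Statement

For 1-Lipschitz functions $\phi_i:\mathbb R\to\mathbb R$, write $\phi(t)=(\phi_i(t_i))_{i\le m}$. The contraction inequality states that $b(\phi(T))\le b(T)$. We ask when the opposite inequality holds, up to a constant, for all $m$ and all convex $T$. Intervals in dimension one give a necessary condition.

**Definition 2 (Oscillating loss).** Let $0<\kappa\le1$. A 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ is *$\kappa$-oscillating* if

$$\max_{[u,v]}\varphi-\min_{[u,v]}\varphi\ \ge\ \kappa(v-u)\qquad\text{for all }u<v.$$

This says exactly that $b(\varphi(T))\ge\kappa\,b(T)$ for every interval $T=[u,v]$. The absolute value is $\frac12$-oscillating.

## III. The Reverse Contraction Bound

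We first state the bound and describe the iteration that proves it. We then turn to computation and to other settings.

### A. Theoretical Result

The necessary condition from dimension one is sufficient in every dimension.

**Theorem 3 (Reverse contraction).** If $\phi_1,\dots,\phi_m$ are $\kappa$-oscillating, then every nonempty convex $T\subset\mathbb R^m$ satisfies

$$c\,\kappa^{36}\,b(T)\ \le\ b(\phi(T))\ \le\ b(T).\tag{2}$$

In particular, for every convex class $\mathcal G$, every sample and every target,

$$c\,\widehat{\mathfrak R}_{\rm lin}(\mathcal G)\ \le\ \widehat{\mathfrak R}(\mathcal G)\ \le\ \widehat{\mathfrak R}_{\rm lin}(\mathcal G).\tag{3}$$

Neither the constant nor the exponent has been optimized. For a fixed class, $\widehat{\mathfrak R}_{\rm lin}$ does not involve $f$. Hence the labels affect the loss complexity of a convex class by at most a universal factor. The theorem also gives a two-sided generalization bound.

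**Corollary 4 (Generalization gap).** Let $\mathcal G$ be a convex class that does not depend on the sample and satisfies the usual measurability conditions. Suppose that $\mathrm E(h(x)-f(x))^2\le e^2$ for all $h\in\mathcal G$. Then

$$c\,\mathfrak R_{\rm lin}(\mathcal G)-\frac e{4\sqrt m}\ \le\ \mathrm E\sup_{h\in\mathcal G}|L(h)-\hat L(h)|\ \le\ 4\,\mathfrak R_{\rm lin}(\mathcal G)+\frac{2e}{\sqrt m}.$$

*Proof.* Call the middle term $G$, and put $Z_h=m^{-1}\sum_i\sigma_i|h(x_i)-f(x_i)|$. Symmetrization gives $G\le2\mathrm E\sup_h|Z_h|$. For any fixed $h_0\in\mathcal G$ we have $\sup_h|Z_h|\le|Z_{h_0}|+\sup_hZ_h-\inf_hZ_h$. Together with contraction, this proves the upper bound.

Let $\bar\sigma=m^{-1}\sum_i\sigma_i$. An independent copy of the sample and Jensen's inequality give $\mathrm E\sup_h(Z_h-\bar\sigma L(h))\le2G$. Since $0\le L(h)\le e$, it follows that $\mathfrak R(\mathcal G)\le2G+e/(2\sqrt m)$. Now apply (3). ∎

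**Remark 5 (Convexity).** It is not enough for $T$ to be symmetric and star-shaped. For $T=\{\lambda\tau:0\le\lambda\le1,\ \tau\in\{-1,1\}^m\}$, we have $b(T)=m$ and $b(|T|)\le\sqrt m/2$. For convex sets, $T=[-1,1]$ shows that the constant in (3) is at most $1/2$.

### B. Iteration Strategy

Convexity helps because a midpoint reveals relative signs. If $x$ and $y$ are real numbers with $|x|=|y|$, then

$$x=\operatorname{sgn}(y)\Big(2\Big|\frac{x+y}2\Big|-|y|\Big).$$

This recovers the signs at one resolution. A different reference point $y$ may be needed at each resolution, and treating the resolutions separately would lose a factor equal to their number. We therefore build one random point of $T$ that serves all resolutions. Starting from a maximizer of $\langle\sigma,t\rangle$, we repeat three operations.

1. **Quantize.** Split the current random point into a center and a residual that is hard to predict (Lemmas 8 and 9).
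2. **Average the centers.** If the center carries enough information, average three coupled copies of it so that this information survives $\phi$ (Lemma 12).
3. **Average the residuals.** Couple the three residuals so that their average keeps their complexity up to an additive error (Lemma 11). Then pass to a finer scale.

The error in the third operation must be additive, since a constant factor lost at each scale would accumulate. Rare large coordinates need particular care, and we prevent their cancellation by aligning their signs. Finally, Lemma 14 shows that the information exposed at the different scales adds up to a lower bound on $b(\phi(T))$.

### C. Computation of Empirical Rademacher Complexity

For a single sign vector, the MILP for (1) can be NP-hard. With all signs positive, a box $\mathcal P$ and an inactive MAE constraint, it includes computing the $\infty\to1$ norm of a matrix [13]. The average over signs, however, can be approximated in polynomial time. Define

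$$w(\sigma)=\frac1{2m}\Big(\max_{h\in\mathcal G}\sum_i\sigma_ih(x_i)-\min_{h\in\mathcal G}\sum_i\sigma_ih(x_i)\Big).$$

For the class (1), each extremum is an LP with constraints

$$\alpha\in\mathcal P,\qquad -d_i\le h_\alpha(x_i)-f(x_i)\le d_i,\qquad \sum_id_i\le me.$$

**Proposition 6.** Let $\bar w$ be the average of $w$ over $n$ independent sign vectors. With probability at least $1-4/n$,

$$\widehat{\mathfrak R}(\mathcal G)\le2\bar w\le C\,\widehat{\mathfrak R}(\mathcal G).$$

*Proof.* The function $w$ is a seminorm with mean $\widehat{\mathfrak R}_{\rm lin}(\mathcal G)$. The sharp Khinchin–Kahane inequality [14] states that $\mathrm Ew^2\le2(\mathrm Ew)^2$ for any seminorm of $\sigma$. By Chebyshev's inequality, $\frac12\mathrm Ew\le\bar w\le\frac32\mathrm Ew$ with the stated probability. Apply (3). ∎

### D. Other Multipliers and Losses

**Corollary 7.** Let $\xi$ be an integrable random vector whose law is invariant under coordinate sign changes, such as a standard Gaussian vector. For bounded convex $T$, (2) holds with $\xi$ in place of $\sigma$, with the same constants.

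*Proof.* Condition on $|\xi|$ and discard its zero coordinates. Apply Theorem 3 to $\{(|\xi_i|t_i)_i:t\in T\}$ and the $\kappa$-oscillating functions $u\mapsto|\xi_i|\phi_i(u/|\xi_i|)$. ∎

The quantile loss at level $\tau\in(0,1)$ is $\tau(1-\tau)$-oscillating, so Theorem 3 covers quantile regression. The hinge, Huber and $\epsilon$-insensitive losses are not $\kappa$-oscillating for any $\kappa>0$. For them, reversal already fails on intervals.

There is also a geometric form. Let $v_1,\dots,v_m$ lie in any real normed space, and take $T=\{(\ell(v_i))_i:\|\ell\|_*\le1\}$. The Hausdorff distance $d_H$ between the two zonotopes below equals $\sup_{t\in T}|\langle\sigma,|t|\rangle|$. Since $0\in T$, its mean lies between $b(|T|)$ and $2b(|T|)$. Thus

$$c\,\mathrm E\Big\|\sum_i\sigma_iv_i\Big\|\le\mathrm E\,d_H\Big(\sum_{\sigma_i=1}[-v_i,v_i],\sum_{\sigma_i=-1}[-v_i,v_i]\Big)\le2\,\mathrm E\Big\|\sum_i\sigma_iv_i\Big\|.$$

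## IV. Power Grid Models

### A. Problem Formulation

The branch flow model of [1] has the features $v_i^2,v_j^2,\theta_i,\theta_j,1$, where $v$ and $\theta$ are voltage magnitudes and angles. Its external network equivalent is also linear in the parameters, with a number of features that grows with the number of border buses. The angle and box constraints are polyhedral, so both models have the form (1). Theorem 3 and Proposition 6 apply with constants independent of the network, the data and $e$. The support vector formulation of [1] has additional nonconvex constraints and is not covered.

### B. Physical Knowledge

By (3), the factor by which convex physical knowledge reduces $\widehat{\mathfrak R}$ agrees, up to universal constants, with the factor by which it reduces $\widehat{\mathfrak R}_{\rm lin}$.

For example, let $\mathcal G$ be defined only by the box $\underline\alpha_j\le\alpha_j\le\overline\alpha_j$. The linear maximization separates over the parameters. Khinchin's inequality and (3) give, for every target,

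$$\widehat{\mathfrak R}(\mathcal G)\ \asymp\ \frac1m\sum_j(\overline\alpha_j-\underline\alpha_j)\Big(\sum_ig_j(x_i)^2\Big)^{1/2}.$$

The implied constants depend neither on the number of features nor on their correlations.

## V. Conclusion

A Lipschitz loss preserves the Rademacher complexity of all convex sets, up to a constant, exactly when it does so for intervals. For convex regression models, keeping the absolute value can therefore improve the complexity term by at most a universal factor, and linear programming finds its order. The constant given by our proof is far from the upper limit $1/2$, and its optimal value remains open.

## Appendix A: Auxiliary Results

### A. Notation

Random variables take finitely many values unless stated otherwise. We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy, with natural logarithms. The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are coordinatewise.

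For $s>0$, let $[x]_s$ be $x$ with each coordinate clipped to $[-s,s]$. Put

$$\theta_s(x)=|[x]_s|/s,\qquad q_s(x)=\|[x]_s\|^2/s=s\|\theta_s(x)\|^2,$$

$$\psi_s(x)=\|x-[x]_s\|_1+\tfrac12q_s(x)=\langle\theta_s(x),|x|\rangle-\tfrac s2\|\theta_s(x)\|^2.\tag{4}$$

We drop the subscript when $s=1$. The Huber function $\psi_s$ is convex, nondecreasing in each $|x_i|$ and 1-Lipschitz for $\|\cdot\|_1$. It satisfies $q_s(x)/2\le\psi_s(x)\le\|x\|^2/(2s)$, and $\psi_s(\lambda x)\le\max(\lambda,\lambda^2)\psi_s(x)$ for $\lambda\ge0$. Differentiating in each $y_i$ gives

$$|\psi_s(x+y)-\psi_s(x)-\psi_s(y)|\le2\langle\theta_s(x),|y|\rangle.\tag{5}$$

Since $\partial_s\psi_s=-\frac12\|\theta_s\|^2$, for $r\ge2$ we have

$$\tfrac14q_{s/r}\le\psi_{s/r}-\psi_s\le\tfrac r2q_s.\tag{6}$$

A coordinatewise check also gives

$$q_{s/r}\le rq_s,\qquad\|[x]_s-[x]_{s/r}\|_1\le rq_s(x).\tag{7}$$

We use three functionals of the law of a random vector $X\in\mathbb R^m$:

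$$\begin{aligned}
B(X)&=\max_\sigma\ \mathrm E\langle\sigma,X\rangle,\\
R_s(X)&=\inf_W\ \{2sI(X;W)+\mathrm E\psi_s(X-W)\},\\
D_{s,t}(X)&=\sup_\theta\ \{\mathrm E\langle\theta,|X|\rangle-2sI(X;\theta)-ts\,\mathrm E\|\theta\|^2\}.
\end{aligned}$$

The extrema run over all joint laws with $X$, where $\sigma$ is uniform, $W\in\mathbb R^m$ and $\theta\in[0,1]^m$. We call $W$ a *reproduction* of $X$, and the expression being minimized its *cost*.

For each functional $F$, let $F(X\mid U)$ be its average over the conditional laws of $X$ given $U$. Equivalently, the auxiliary variable may depend on $U$, information is conditional on $U$, and $\sigma$ is independent of $U$. Adding a function of $U$ to $X$ changes neither $B(X\mid U)$ nor $R_s(X\mid U)$. Also, $|B(X\mid U)-B(X'\mid U)|\le\mathrm E\|X-X'\|_1$.

For deterministic convex weights $\lambda_j$,

$$|X|\le\sum_j\lambda_j|X^j|\quad\Longrightarrow\quad D_{s,t}(X)\le\sum_j\lambda_jD_{s,t}(X^j).\tag{8}$$

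Indeed, $\theta$ may be taken conditionally independent of $(X^j)_j$ given $X$, and then $I(X^j;\theta)\le I(X;\theta)$.

### B. Quantization

Call a random vector $N$ *$s$-saturated* if

$$\mathrm E\exp\big((\psi_s(N)-\psi_s(N-a))/s\big)\le1\qquad\text{for all }a\in\mathbb R^m.\tag{9}$$

The next lemma is the classical optimality condition for rate-distortion and mixture likelihood problems [15], [16].

**Lemma 8.** For every $X$ and $s$, there is a random vector $A$, jointly distributed with $X$, such that $X-A$ is $s$-saturated given each value of $A$, and

$$sI(X;A)+\mathrm E\psi_s(X-A)\le\mathrm E\psi_s(X-a)\qquad\text{for all }a\in\mathbb R^m.\tag{10}$$

*Proof.* By scaling, take $s=1$. Regard $k_a(x)=\exp(-\psi(x-a))$ as a vector indexed by the support of $X$. These vectors, together with $0$, form a compact set. Let $p$ maximize $\mathrm E\log p(X)$ over its convex hull. The maximizer puts no weight on $0$, so $p=\sum_a\pi(a)k_a$ for a finitely supported probability $\pi$.

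First-order optimality gives $G(a):=\mathrm E[k_a(X)/p(X)]\le1$ for all $a$. Since $\sum_a\pi(a)G(a)=1$, equality holds on the support of $\pi$. Set $\Pr[A=a\mid X=x]=\pi(a)k_a(x)/p(x)$. Then $A$ has law $\pi$, and

$$I(X;A)+\mathrm E\psi(X-A)=-\mathrm E\log p(X)\le-\mathrm E\log k_a(X).$$

This is (10). Given $A=a'$, the left side of (9) for $N=X-A$ equals $G(a'+a)\le1$. ∎

**Lemma 9.** If $N$ is $s$-saturated, then

$$R_s(N)=\mathrm E\psi_s(N),\qquad D_{s,t}(N)\le Ct^{-1/3}\,\mathrm Eq_s(N)\quad(t\ge3),\qquad \mathrm E\|N\|_1\le Cms.$$

*Proof.* Take $s=1$. We use the Gibbs variational inequality: if $\mathrm E\exp F(N,w)\le1$ for each fixed $w$, then $\mathrm EF(N,W)\le I(N;W)$. Applied to (9), it shows that $W=0$ is optimal in $R_1(N)$.

Fix $\theta\in[0,1]^m$. Average (9) over independent $a_i$, where $a_i=0$ with probability $1-\theta_i^2/2$ and otherwise $a_i$ has density $\frac14\exp(-|a|/2)$. For real $x$, restricting the integral to $|a-x|\le1$ gives

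$$\mathrm E_{a_i}\exp(\psi(x)-\psi(x-a_i))\ge1-\frac{\theta_i^2}2+\frac{\theta_i^2}{20}\exp(|x|/2).$$

Put $z(u)=2\log(20/u^2)$, with $z(0)=\infty$. The logarithm of the right side is at least $\frac12(|x|-z(\theta_i))_+-\theta_i^2$. The variational inequality therefore gives, for every random $\theta$,

$$\mathrm E\sum_i(|N_i|-z(\theta_i))_+\le2I(N;\theta)+2\mathrm E\|\theta\|^2.\tag{11}$$

For $u\in[0,1]$, real $x$ and $t\ge3$, we have

$$u|x|\le(|x|-z(u))_++(t-2)u^2+Ct^{-1/3}q(x).\tag{12}$$

If $|x|\le1$, this follows from $u|x|\le(t-2)u^2+x^2/(4(t-2))$. If $|x|>1$ and $u>0$, it follows from $uz(u)\le C\sqrt u\le(t-2)u^2+Ct^{-1/3}$. Combining (11) and (12) bounds $D_{1,t}(N)$. The last claim follows by taking $\theta=(1,\dots,1)$ and $t=3$. ∎

### C. Averaging the Residuals

The following is a form of Marton's coupling [17]. Write $\operatorname{KL}(\tau)$ for the relative entropy of a random sign vector with respect to the uniform law.

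**Lemma 10.** For every random $\tau\in\{-1,1\}^m$, there is a function $\theta(\tau)\in[0,1]^m$ with $\mathrm E\|\theta\|^2\le\operatorname{KL}(\tau)$ such that flipping each $\tau_i$ independently with probability $\theta_i$ gives a uniform vector. Consequently, for all $Y$, $V$ and $s$,

$$B(Y)\le B(Y\mid V)+sI(Y;V)+\mathrm E\|Y\|^2/s.\tag{13}$$

*Proof.* Put $\mu_i=\mathrm E[\tau_i\mid\tau_{<i}]$ and $\theta_i=(\mu_i\tau_i)_+/(1+|\mu_i|)$. The new $i$th sign is fair given $\tau_{<i}$ and the earlier flips. Moreover, $\mathrm E[\theta_i^2\mid\tau_{<i}]\le\mu_i^2/2$. Pinsker's inequality and the chain rule prove the first claim.

Let $\tau$ attain $B(Y)$ and be conditionally independent of $V$ given $Y$. Apply the first claim given each value of $V$. This produces a uniform $\sigma$ independent of $V$, with $\mathrm E\|\theta\|^2\le I(\tau;V)\le I(Y;V)$. Finally,

$$\mathrm E\langle\tau-\sigma,Y\rangle\le2\mathrm E\langle\theta,|Y|\rangle\le s\mathrm E\|\theta\|^2+\mathrm E\|Y\|^2/s.\qquad∎$$

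**Lemma 11.** Let $N^1,N^2,N^3$ be $s$-saturated, let $\lambda_1,\lambda_2,\lambda_3$ be convex weights, and put $v=\sum_j\mathrm Eq_s(N^j)$. The three laws have a coupling for which $\bar N=\sum_j\lambda_jN^j$ satisfies

$$B([\bar N]_s)\ge\sum_j\lambda_jB([N^j]_s)-Cv,\qquad R_s(\bar N)\ge\sum_j\lambda_j\mathrm E\psi_s(N^j)-Cv.$$

*Proof.* Take $s=1$. Let $\tau^j_i=\operatorname{sgn}N^j_i$ when $|N^j_i|>1$, and use independent fair signs in the other coordinates. Then

$$I(N^j;\tau^j)+\operatorname{KL}(\tau^j)=(\log2)\,\mathrm E\#\{i:|N^j_i|>1\}\le v.$$

Use Lemma 10 to turn $\tau^j$ into a uniform vector $\xi^j$, with flip probabilities $\theta^j$. Each of $I(N^j;\xi^j)$, $I(N^j;\theta^j)$ and $\mathrm E\|\theta^j\|^2$ is at most $v$. Lemma 9 gives $\mathrm E\langle\theta^j,|N^j|\rangle\le Cv$. Hence, by (4),

$$\mathrm E\langle\xi^j,N^j-[N^j]\rangle\ge\mathrm E\|N^j-[N^j]\|_1-2\mathrm E\langle\theta^j,|N^j|\rangle\ge\mathrm E\psi(N^j)-Cv.\tag{14}$$

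Draw independent uniform sign vectors $\xi$ and $\sigma$. Given $\xi$, couple $\sigma$ with the law of $N^j$ conditional on $\xi^j=\xi$, so as to maximize $\mathrm E\langle\sigma,[N^j]\rangle$. Take the three $N^j$ conditionally independent given $(\xi,\sigma)$. Then (14) holds with the common vector $\xi$, and (13) gives

$$\mathrm E\langle\sigma,[N^j]\rangle=B([N^j]\mid\xi)\ge B([N^j])-2v.$$

A coordinate of $[\bar N]-\sum_j\lambda_j[N^j]$ vanishes unless some $|N^j_i|>1$, and its absolute value is at most $2$. Thus this vector has expected $\ell_1$ norm at most $2v$. The first assertion follows, and so does

$$\mathrm E\psi(\bar N)\ge\mathrm E\langle\xi,\bar N-[\bar N]\rangle\ge\sum_j\lambda_j\mathrm E\psi(N^j)-Cv.\tag{15}$$

For real $x,w$ and $u=\mathbf 1\{|w|>5\}$, we have

$$\psi(x)-\psi(x-w)\le u|x|-3u^2+5q(x).$$

If $u=0$, the left side is at most $\min(\psi(x),5)$. If $u=1$ and $|x|\le1$, then $\psi(x-w)\ge3$. If $u=1$ and $|x|>1$, then $q(x)=1$. Summing over coordinates, every reproduction $W$ satisfies

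$$\mathrm E\psi(\bar N)-\mathrm E\psi(\bar N-W)\le2I(\bar N;W)+D_{1,3}(\bar N)+5\mathrm Eq(\bar N).$$

By (8) and Lemma 9, $D_{1,3}(\bar N)\le Cv$. Since $|\bar N|\le\max_j|N^j|$, we also have $\mathrm Eq(\bar N)\le v$. Together with (15), this proves the second assertion. ∎

### D. Inverting the Loss at One Scale

A *three-point average* of $A$ is a convex combination, with deterministic weights, of three arbitrarily coupled copies of $A$.

**Lemma 12.** Let the $\phi_i$ be $\kappa$-oscillating and let $0<\eta<1$. There is $K=K(\kappa,\eta)\le C\kappa^{-9}/\eta$ with the following property. For every random vector $A$, every $a\in\mathbb R^m$ and every $s>0$, some three-point average $\bar A$ of $A$ satisfies

$$R_s(A)\le K\,R_s(\phi(\bar A))+\eta\,\mathrm E\psi_s(A-a).$$

*Proof.* Put $\beta=\kappa^2/20$, $\Lambda=160\kappa^{-3}$ and $n=\lceil\Lambda/\eta\rceil$. For $0\le j\le n$, define coordinatewise

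$$F_j(x;y)=\phi\big(y+\tfrac jn(x-y)\big),\qquad G_j(x;y,z)=\phi\big((1-\beta)(y+\tfrac jn(z-y))+\beta x\big).$$

We first show that, in each coordinate,

$$\begin{aligned}|x-x'|\le\frac\Lambda4\Big(&\frac{|z-y|}n+\max_j|F_j(x;y)-F_j(z;y)|+\max_j|F_j(x';y)-F_j(z;y)|\\&+\max_j|G_j(x;y,z)-G_j(x';y,z)|\Big).\end{aligned}\tag{16}$$

Put $d=|z-y|$. By symmetry, assume $|x-y|\ge|x'-y|$.

Suppose first that $|x-y|>4d/\kappa$. The values $F_j(x;y)$ span a range of at least $(\kappa-1/n)|x-y|\ge\kappa|x-y|/2$. The values $F_j(z;y)$ span at most $d\le\kappa|x-y|/4$. The first maximum in (16) is therefore at least $\kappa|x-y|/8\ge\kappa|x-x'|/16$, which suffices.

Suppose now that $|x-y|\le4d/\kappa$. The case $d=0$ is trivial. Otherwise choose $w_0<w_1$ between $y$ and $z$ with $|\phi(w_1)-\phi(w_0)|\ge\kappa d$, and put $g(u)=\int_{w_0}^{w_1}\phi((1-\beta)w+\beta u)\,dw$. Then

$$g'(u)=\frac\beta{1-\beta}\big[\phi((1-\beta)w_1+\beta u)-\phi((1-\beta)w_0+\beta u)\big].$$

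For $u$ between $x$ and $x'$, both $|u-w_0|$ and $|u-w_1|$ are at most $5d/\kappa$. The bracket thus differs from $\phi(w_1)-\phi(w_0)$ by at most $10\beta d/\kappa=\kappa d/2$. This gives the first inequality below, and rounding $w$ to the grid gives the second:

$$\tfrac12\beta\kappa d\,|x-x'|\le|g(x)-g(x')|\le d\Big(\max_j|G_j(x;y,z)-G_j(x';y,z)|+\frac dn\Big).$$

This proves (16).

Let $M$ be the supremum of $R_s(\phi(\bar A))$ over all three-point averages. It is finite because $A$ is bounded. Fix $M'>M$ and draw the following variables in order.

- $Y$ is an independent copy of $A$.
- $W_j$ is a reproduction of $F_j(A;Y)$ of cost at most $M'$, generated from $F_j(A;Y)$ with fresh randomness. Write $\mathbf W=(W_j)_j$.
- $Z$ is a conditionally independent copy of $A$ given $(Y,\mathbf W)$.
- $W'_j$ is a reproduction of $G_j(A;Y,Z)$ of cost at most $M'$, generated in the same way. Write $\mathbf W'=(W'_j)_j$.
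- $A'$ is a conditionally independent copy of $A$ given $\Omega=(Y,\mathbf W,Z,\mathbf W')$.

These reproductions exist because each $F_j$ and $G_j$ is the image under $\phi$ of a three-point average. In the chain rule for $I(A;\Omega)$, the variables $Y$ and $Z$ contribute nothing. Hence

$$2sI(A;A')\le2s\sum_j\big(I(F_j;W_j)+I(G_j;W'_j)\big)\le2(n+1)M'.$$

The triples $(A,Y,\mathbf W)$, $(A',Y,\mathbf W)$ and $(Z,Y,\mathbf W)$ have the same law. So do $(A,\Omega)$ and $(A',\Omega)$. Apply (16) to $(x,x',y,z)=(A,A',Y,Z)$. Since $\psi_s(u-v)\le2\psi_s(u)+2\psi_s(v)$, each of the $3(n+1)$ differences has expected $\psi_s$ at most $4M'$. Likewise, $\mathrm E\psi_s(Z-Y)\le4\mathrm E\psi_s(A-a)$. Convexity of $\psi_s$ now gives

$$\mathrm E\psi_s(A-A')\le\frac\Lambda n\mathrm E\psi_s(A-a)+3\Lambda^2(n+1)M'.$$

Use $A'$ as a reproduction of $A$, let $M'\downarrow M$, and choose $\bar A$ with $R_s(\phi(\bar A))\ge M/2$. The lemma follows with $K=10\Lambda^2(n+1)$. ∎

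### E. Adding the Scales

We use the following combination of [8, Theorem 1.1] and the majorizing measure theorem [9].

**Theorem 13 (Bernoulli theorem).** Let $S\subset\mathbb R^m$ be finite. Each $y\in S$ can be written as $y'+y''$, with $\|y'\|_1\le Cb(S)$, in such a way that the set $S''$ of all $y''$ has successively finer partitions $\mathcal A_0=\{S''\},\mathcal A_1,\dots$ satisfying

$$|\mathcal A_j|\le2^{2^j},\qquad\sum_{j\ge0}2^{j/2}\Delta_j(t)\le Cb(S)\quad(t\in S'').$$

Here $\Delta_j(t)$ is the Euclidean diameter of the cell of $\mathcal A_j$ containing $t$.

**Lemma 14.** Let $Y$ take values in a finite set $S$, and let $s_k=s_0r^{-k}$ with $r\ge2$. Let $U_0,\dots,U_n$ be random variables, each of which determines the preceding ones, and let $y_k\in\mathbb R^m$ be a function of $U_k$. There are numbers $\delta_k\ge0$ with $\sum_k\delta_k\le Cb(S)$ such that

$$R_{s_{k-1}}(y_k\mid U_{k-1})\le\delta_k+8D_{s_k,r/2}(Y-y_k\mid U_k),\qquad1\le k\le n.$$

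*Proof.* Write $Y=Y'+Y''$ as in Theorem 13. Let $j_k(t)$ be the least $j$ with $\Delta_j(t)\le2^{j/2}s_{k-1}$. The cells at which this rule stops form a partition of $S''$, which becomes finer as $k$ grows. Let $J_k$ be the cell containing $Y''$, and let $w_k$ be a fixed point of that cell. Let $J_0$ be constant. We claim that

$$\sum_k\Big(s_{k-1}\operatorname{Ent}(J_k)+\frac{\mathrm E\|Y''-w_k\|^2}{s_{k-1}}\Big)\le Cb(S).\tag{17}$$

If $s_{k-1}\ge\operatorname{diam}S''$, the partition is trivial. These terms sum to at most $2\operatorname{diam}S''$. For every other $k$, we have $j_k\ge1$ everywhere. Give each cell of level $j$ the weight $2^{-j}2^{-2^j}$. The weights sum to at most one, so $\operatorname{Ent}(J_k)\le2\mathrm E2^{j_k(Y'')}$. The $k$th term of (17) is therefore at most $3s_{k-1}\mathrm E2^{j_k(Y'')}$.

If $j_k(t)=j\ge1$, then $s_{k-1}<2^{-(j-1)/2}\Delta_{j-1}(t)$. Summing a geometric series gives

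$$\sum_{k:\,j_k(t)=j}2^js_{k-1}\le4\cdot2^{(j-1)/2}\Delta_{j-1}(t),$$

and (17) follows.

Let $\mathrm E_k$ denote conditional expectation given $(U_k,J_k)$. Let $\mu_k$ be a coordinatewise conditional median of $Y'$ given the same variables. Put

$$d_k=\mathrm E_k|Y'-\mu_{k-1}|-\mathrm E_k|Y'-\mu_k|\ge0.$$

Telescoping gives $\sum_k\mathrm E\|d_k\|_1\le\mathrm E\|Y'\|_1\le Cb(S)$.

Fix $k$, and put $s=s_{k-1}$, $p=\mathrm E_k|Y-y_k|$ and $p'=\mathrm E_k|Y''-w_k|$. The median property gives

$$\mathrm E_k|Y'-\mu_k|\le\mathrm E_k|Y'-(y_k-w_k)|\le p+p'.$$

By the triangle inequality, $|y_k-w_k-\mu_{k-1}|\le2p+2p'+d_k$. The reproduction $w_k+\mu_{k-1}$ is a function of $(U_{k-1},J_k)$, so

$$R_s(y_k\mid U_{k-1})\le2s\operatorname{Ent}(J_k)+\mathrm E\|d_k\|_1+8\mathrm E\psi_s(p)+8\mathrm E\psi_s(p').$$

Jensen's inequality gives $\mathrm E\psi_s(p')\le\mathrm E\|Y''-w_k\|^2/(2s)$. Since $\theta=\theta_s(p)$ is a function of $(U_k,J_k)$, (4) gives

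$$\mathrm E\psi_s(p)=\mathrm E\langle\theta,|Y-y_k|\rangle-\tfrac s2\mathrm E\|\theta\|^2\le D_{s_k,r/2}(Y-y_k\mid U_k)+2s_k\operatorname{Ent}(J_k).$$

Take $\delta_k=10s\operatorname{Ent}(J_k)+4\mathrm E\|Y''-w_k\|^2/s+\mathrm E\|d_k\|_1$ and apply (17). ∎

## Appendix B: Proof of Theorem 3

The upper bound in (2) is the contraction inequality. For the lower bound, it suffices to prove

$$B(X_0)\le C\kappa^{-36}\,b(\phi(T))\tag{18}$$

for every finitely supported random point $X_0$ of $T$. Indeed, taking $X_0$ to be a function of $\sigma$ shows that $b(T)=\sup_{X_0}B(X_0)$.

### A. The Iteration

The parameters $\eta\in(0,1)$ and $r\ge24$ will be chosen in Subsection D. Let $K$ be given by Lemma 12. Let $\omega=Cr^{-1/3}$ be the coefficient in Lemma 9 for $t=r/8$. We will ensure that $\omega\le1/16$. No constant $C$ below depends on $\kappa$, $\eta$ or $r$.

Put $s_k=s_0r^{-k}$ for $0\le k\le n$, where $s_0\ge\|X_0\|_\infty$ almost surely. We write $o(1)$ for terms that vanish as $s_0\to\infty$ and $s_n\to0$, with $X_0$, $m$, $\eta$ and $r$ fixed.

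We construct laws of pairs $(U_k,X_k)$, where $X_k=a_k+N_k\in T$ and $a_k$ is a function of $U_k$. Start with $U_0$ constant, $a_0=0$ and $N_0=X_0$. Round $k$ has the following steps.

**Step 1.** Given each value of $U_{k-1}$, apply Lemma 8 to $X_{k-1}$ at scale $s_k$. Call the resulting vector $A_k$, and put $M_k=X_{k-1}-A_k$. Define the numbers

$$u_k=\mathrm E\psi_{s_k}(M_k),\qquad v_k=\mathrm Eq_{s_k}(M_k),\qquad\gamma_k=R_{s_{k-1}}(A_k\mid U_{k-1}).$$

Call the round *active* if $\gamma_k\ge v_k/24$.

**Step 2.** If the round is not active, set $U_k=(U_{k-1},A_k)$, $a_k=A_k$ and $N_k=M_k$.

**Step 3.** If the round is active, apply Lemma 12 given each value of $U_{k-1}$, with $A=A_k$, $a=a_{k-1}$ and $s=s_{k-1}$. This gives copies $A^1,A^2,A^3$ and weights $\lambda_j$ that depend only on $U_{k-1}$. Set $U_k=(U_{k-1},A^1,A^2,A^3)$. The three laws of $M_k$ given $U_{k-1}$ and $A_k=A^j$ are $s_k$-saturated. Given $U_k$, couple them by Lemma 11 to obtain $M^1,M^2,M^3$. Set

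$$a_k=\sum_j\lambda_jA^j,\qquad N_k=\sum_j\lambda_jM^j.$$

In Step 3, given $U_{k-1}$, each $(A^j,M^j)$ has the law of $(A_k,M_k)$. Thus $X_k$ is a convex combination of copies of $X_{k-1}$, and it lies in $T$. This is the only use of the convexity of $T$. Each round preserves the law of $U_{k-1}$.

Put $u_0=\mathrm E\psi_{s_0}(X_0)$ and $v_0=\mathrm Eq_{s_0}(X_0)$. Both are $o(1)$, and so is $u_n\le Cms_n$, by Lemma 9. Define

$$V=\sum_{k=1}^nv_k,\qquad\Gamma=\sum_{k\text{ active}}\gamma_k,\qquad\text{so that}\quad\sum_{k\text{ active}}v_k\le24\Gamma.$$

The construction and Lemmas 9 and 11 give, for $k\ge0$,

$$\mathrm E\psi_{s_k}(N_k)\le u_k,\qquad\mathrm Eq_{s_k}(N_k)\le3v_k,\qquad R_{s_k}(N_k\mid U_k)\ge u_k-\epsilon_k.\tag{19}$$

Here $\epsilon_0=u_0$, $\epsilon_k=Cv_k$ in active rounds, and $\epsilon_k=0$ otherwise. In particular, $\sum_k\epsilon_k\le C\Gamma+o(1)$. For $k\ge1$, the same lemmas and (8) give

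$$B([N_k]_{s_k}\mid U_k)\ge B([M_k]_{s_k}\mid U_{k-1},A_k)-Cv_k,\tag{20}$$

$$D_{s_k,r/8}(M_k\mid U_{k-1},A_k)\le\omega v_k,\qquad D_{s_k,r/8}(N_k\mid U_k)\le\omega v_k.\tag{21}$$

We now bound $B(X_0)$ by $V$, then $V$ by $\Gamma$, and finally $\Gamma$ by $b(\phi(T))$.

### B. Bounding $B(X_0)$

Put $B_k=B([N_k]_{s_k}\mid U_k)$ and $I_k=I(X_{k-1};A_k\mid U_{k-1})$. Then $B_0=B(X_0)$ and $B_n\le ms_n$. Lowering the clipping level by (7), and then conditioning on $A_k$ by (13), gives

$$B_{k-1}\le B([N_{k-1}]_{s_k}\mid U_{k-1},A_k)+s_kI_k+6rv_{k-1}.$$

For any vectors $x$ and $y$,

$$\big\|[x]_s-[y]_s-[x-y]_s\big\|_1\le12\big(q_s(x)+q_s(y)\big).$$

Indeed, a coordinate on the left vanishes if $|x_i|,|y_i|\le s/2$, and is at most $3s$ in absolute value otherwise. Apply this to $x=N_{k-1}$ and $y=M_k$ at scale $s_k$. Their difference $A_k-a_{k-1}$ is a function of the conditioning variables. Using (7), (19) and (20), we obtain

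$$B_{k-1}-B_k\le s_kI_k+Crv_{k-1}+Cv_k.$$

By (10), (6) and (19),

$$s_kI_k\le\mathrm E\psi_{s_k}(N_{k-1})-u_k\le u_{k-1}-u_k+\tfrac32rv_{k-1}.$$

Summing over $k$ gives

$$B(X_0)\le CrV+o(1).\tag{22}$$

### C. Bounding $V$

Fix $k$, put $s=s_{k-1}$, and work with the variables of Step 1. Let $Z$ be conditionally independent of $M_k$ given $(U_{k-1},A_k)$. By (5) and (21),

$$\begin{aligned}|\mathrm E\psi_s(Z+M_k)-\mathrm E\psi_s(Z)-\mathrm E\psi_s(M_k)|&\le\tfrac s4\mathrm E\|\theta_s(Z)\|^2+2\omega v_k\\&\le\tfrac12\mathrm E\psi_s(Z)+2\omega v_k.\end{aligned}\tag{23}$$

Let $W$ be a reproduction of $A_k$ generated from $(U_{k-1},A_k)$, and use it also as a reproduction of $X_{k-1}$. Data processing gives $I(X_{k-1};W\mid U_{k-1})\le I(A_k;W\mid U_{k-1})$. Apply (23) with $Z=A_k-W$, optimize over $W$ and use (19):

$$u_{k-1}-\epsilon_{k-1}\le R_s(X_{k-1}\mid U_{k-1})\le\mathrm E\psi_s(M_k)+\tfrac32\gamma_k+2\omega v_k.\tag{24}$$

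By (6), $\mathrm E\psi_s(M_k)\le u_k-v_k/4$. Since $\omega\le1/16$, it follows that

$$v_k/8\le u_k-u_{k-1}+\epsilon_{k-1}+\tfrac32\gamma_k.$$

In a round that is not active, $\frac32\gamma_k\le v_k/16$. Summing over all rounds therefore yields

$$V\le C\Gamma+o(1).\tag{25}$$

Next apply (23) with $Z=A_k-a_{k-1}$, so that $Z+M_k=N_{k-1}$. By (19) and (24),

$$\tfrac12\mathrm E\psi_s(A_k-a_{k-1})\le u_{k-1}-\mathrm E\psi_s(M_k)+2\omega v_k\le\epsilon_{k-1}+\tfrac32\gamma_k+4\omega v_k.$$

Hence, for a universal constant $C_1\ge1$,

$$\sum_{k\text{ active}}\mathrm E\psi_{s_{k-1}}(A_k-a_{k-1})\le C_1\Gamma+o(1).\tag{26}$$

### D. Bounding $\Gamma$ and Choosing the Parameters

We first check that later rounds preserve (21), in the sense that

$$D_{s_k,r/8}(X_l-a_k\mid U_k)\le\omega v_k\qquad(1\le k\le l\le n).\tag{27}$$

For $l=k$, this is (21). A later round that is not active leaves the law of $(U_k,X_l)$ unchanged. In an active round $l>k$, we have $X_l=\sum_j\lambda_j(U_{l-1})X^j$, where $X^j=A^j+M^j$.

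Split $[0,1)$ into consecutive intervals of lengths $\lambda_j(U_{l-1})$, and put $X^{(\zeta)}=X^j$ when $\zeta$ lies in the $j$th interval. For each fixed $\zeta$, the pair $(U_{l-1},X^{(\zeta)})$ has the law of $(U_{l-1},X_{l-1})$. Moreover, $X_l=\int_0^1X^{(\zeta)}d\zeta$. Since $U_{l-1}$ takes finitely many values, this is a finite convex combination with deterministic weights. Applying (8) given $U_k$ proves (27) by induction on $l$.

Now apply Lemma 14 to $Y=\phi(X_n)$ and $y_k=\phi(a_k)$. The support of $Y$ lies in $\phi(T)$, and $|Y-y_k|\le|X_n-a_k|$. Since $D_{s,t}$ is nonincreasing in $t$, (8) and (27) give

$$R_{s_{k-1}}(\phi(a_k)\mid U_{k-1})\le\delta_k+8\omega v_k,\qquad\sum_k\delta_k\le Cb(\phi(T)).$$

In each active round, the choice of $a_k$ in Step 3 guarantees

$$\gamma_k\le KR_{s_{k-1}}(\phi(a_k)\mid U_{k-1})+\eta\,\mathrm E\psi_{s_{k-1}}(A_k-a_{k-1}).$$

Summing over the active rounds and using (26), we obtain

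$$\Gamma\le CK\,b(\phi(T))+(192K\omega+\eta C_1)\Gamma+o(1).$$

Choose $\eta=1/(4C_1)$, so that $K\le C\kappa^{-9}$. Then choose $r=CK^3$, with $C$ large enough that $r\ge24$, $\omega\le1/16$ and $192K\omega\le1/4$. Since $\Gamma$ is finite, it follows that $\Gamma\le CK\,b(\phi(T))+o(1)$. Combining this with (22) and (25) gives

$$B(X_0)\le CrK\,b(\phi(T))+o(1)\le C\kappa^{-36}\,b(\phi(T))+o(1).$$

Let $s_0\to\infty$, with $n$ chosen so that $s_n\to0$. This proves (18) and Theorem 3. ∎
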